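\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.7cm,right=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}

\begin{document}
\title{Extremal Values of Smooth Regular Problems with Bilateral State Constraints Can Fill an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We study how many processes can satisfy the maximum principle for the system $\dot x=u$ with fixed endpoints, the bilateral state constraints $-1\le x_i\le 1$, and the integrand $\frac12\la Ru,u\ra+W(t,x)$, where $R$ is positive definite and $W$ is of class $C^\infty$. The main result is that the Morse--Sard theorem fails for this class. There is a nonconvex linear-quadratic problem with three state variables in which the costs of the normal extremals fill an interval, and the costs of the strong local minimizers are dense in that interval. All of its coefficients are constant, except for one $C^\infty$ (not analytic) linear term in the cost. With one state variable, the costs of the extremals always form a set of Hausdorff dimension zero, whatever the contact sets look like. In every dimension, almost every linear perturbation of $W$ from a suitable finite-dimensional space leaves finitely many extremals.

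\noindent{\bf Keywords:} State constraint, maximum principle, extremal, local minimizer, Morse--Sard theorem, Cantor set.

\noindent{\bf 2020 Mathematics Subject Classification:} 49K15, 49N10, 49J40, 58K05.
\end{quote}

\section{Introduction}

To solve a control problem by a maximum principle, one finds the processes that satisfy its conditions and compares their costs. Under state constraints the conditions involve measures, and the first of these tasks is hard; see \cite{HSV}. Huong, Yao, and Yen \cite{HYY1,HYY2} apply the principle of Vinter \cite[Theorem~9.3.1]{Vinter} to a family of scalar problems modelled on economic growth, with the aim of reaching a finite list of candidates. For bilateral constraints their list has at most two members. To obtain it, they have to exclude trajectories that meet the boundary along a Cantor set.

This raises a general question: \emph{how many candidates can the maximum principle leave when the data are smooth and the problem is nondegenerate?} Continuous families of candidates with equal costs are common, so the right object to count is the set of their costs. The least one would expect is that this set is null, as in the Morse--Sard theorem.

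There is much evidence for this expectation. A quadratic function takes finitely many values on its stationary points over a polyhedron \cite{LT}. The Morse--Sard theorem extends to large classes of nonsmooth functions of finitely many variables, with applications to semi-infinite programming \cite{BDDR}. It also extends to smooth functionals with a Fredholm Hessian \cite{FNSS}, which is the situation of variational problems that satisfy the strengthened Legendre condition and have no state constraints. The classical counterexamples use either limited smoothness (Whitney \cite{Whitney}) or a Hessian that degenerates in infinitely many directions (Kupka \cite{Kupka}). The recent counterexamples of sub-Riemannian geometry \cite{LRT,WZ} concern critical points of endpoint maps, that is, abnormal extremals.

In the present paper we show that a box of state constraints alone destroys the Morse--Sard property. Theorem~\ref{main} gives a nonconvex linear-quadratic problem for $\dot x=u$ in the cube $[-1,1]^3$ in which the costs of the extremals fill an interval and the costs of the local minimizers are dense in it. The data are of class $C^\infty$, and the integrand is strongly convex in the control. The constraints are of the first order, the active ones have independent gradients, and every extremal is normal. We know of no earlier example with these properties. For the same class of integrands, Theorem~\ref{scalar} shows that the phenomenon cannot occur with one state variable, and Theorem~\ref{generic} shows that it is exceptional in every dimension.

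The construction rests on two families of trajectories that move along the faces of a corner by different routes and then merge into one family, which is a smaller copy of the initial one. Repeating this step reads the digits of a point of a Cantor set, and each digit contributes to the cost. Filling an interval by sums of digits is the idea of \cite{Whitney,Kupka}. Repeated folding by convex constraints appears in finite dimensions in \cite{BN,MY}. What has to be done here is to obtain an \emph{exact} fold from smooth data, although the junction times move with the trajectory.

Section~2 collects background materials. Section~3 contains the analysis of the maximum principle, the construction, and the three theorems. Section~4 gives concluding remarks.

\section{Background Materials}

\subsection{Notations and Definitions}

The word \emph{smooth} means $C^\infty$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$, and $\one=e_1+\dots+e_n$. Inequalities between vectors are componentwise. For a symmetric positive definite matrix $R$ we write $|v|_R^2=\la Rv,v\ra$. A feasible process is a \emph{strong local minimizer} if it is optimal among the feasible processes whose trajectories are uniformly close to its own. Such a process is also a $W^{1,1}$ local minimizer.

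\subsection{A Maximum Principle for State Constrained Problems}

Consider the Mayer problem of minimizing $\Gamma(x(0),x(T))$ subject to
\[
\dot x=\phi(t,x,u),\qquad u(t)\in\R^m,\qquad (x(0),x(T))\in C,\qquad h(x(t))\le0 .
\]
Here $\Gamma$ and $\phi$ are smooth, $\phi_x$ does not depend on $u$, $C$ is an affine subspace, and $h$ is Lipschitz. Put $\mathcal H=\la q,\phi\ra$. Let $\partial^>h(x)$ be the convex hull of the limits of $\nabla h(x_k)$, where $x_k\to x$ and $h(x_k)>0$.

\begin{Theorem}[{a special case of \cite[Theorem~9.3.1]{Vinter}}]\label{MP}
If $(x,u)$ is a $W^{1,1}$ local minimizer, then there are an absolutely continuous function $p$, a number $\gamma\ge0$, a measure $\mu\ge0$, and a Borel function $\nu$, with $(p,\mu,\gamma)\ne0$, such that $q(t)=p(t)+\int_{[0,t)}\nu\,d\mu$ (the integral being over $[0,T]$ when $t=T$) satisfies:
\begin{itemize}
\item[\rm(i)] $\nu(t)\in\partial^>h(x(t))$ for $\mu$-a.e.\ $t$;
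\item[\rm(ii)] $-\dot p=\mathcal H_x(t,x,q,u)$ a.e.;
\item[\rm(iii)] $(p(0),-q(T))-\gamma\nabla\Gamma(x(0),x(T))$ is normal to $C$;
\item[\rm(iv)] $u(t)$ maximizes $\mathcal H(t,x(t),q(t),\cdot)$ for a.e.\ $t$.
\end{itemize}
\end{Theorem}

\subsection{Three Facts from Geometric Measure Theory}

\begin{itemize}
\item[(G1)] The critical values of a smooth real function on $\R^d$ form a set of Hausdorff dimension zero \cite[3.4.3]{Federer}.
\item[(G2)] If $A\subset\R$ has Hausdorff dimension zero and $B\subset\R$ has upper box dimension zero, then $A+B$ has Hausdorff dimension zero. This follows from the product formula in \cite[Chapter~7]{Falconer}.
\item[(G3)] For a Lipschitz map $\R^d\to\R^d$, almost every point has finitely many preimages in each ball. This follows from the area formula \cite[3.2.3]{Federer}.
\end{itemize}

\section{Optimal Control Problems with Bilateral State Constraints}

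Let $R$ be a symmetric positive definite $n\times n$ matrix and let $W$ be smooth on $[0,T]\times\R^n$. Problem $(P)$ is
\begin{equation}\label{cost}
\mbox{Minimize}\quad J(x)=\int_0^T\Big[\tfrac12|u(t)|_R^2+W(t,x(t))\Big]dt
\end{equation}
over $x\in W^{1,1}([0,T],\R^n)$ and $u\in L^2([0,T],\R^n)$ satisfying
\begin{equation}\label{system}
\dot x=u,\qquad x(0)=x(T)=0,\qquad -1\le x_i(t)\le1\quad(t\in[0,T],\ 1\le i\le n).
\end{equation}
We identify a process with its trajectory.

\subsection{Solution Existence}\label{exist}

The trajectory $x=0$ is feasible and does not touch the boundary. A sequence of feasible trajectories with bounded costs is bounded in $H^1_0$. Hence a subsequence converges weakly and uniformly, and $J$ is lower semicontinuous along it. Thus $J$ attains its minimum on every nonempty subset of the feasible set that is relatively closed in the uniform norm.

\subsection{Necessary Optimality Conditions}

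Add the accumulated cost as a state variable $x_{n+1}$, and put $\Gamma=x_{n+1}(T)$ and $h=\max_{i\le n}|x_i|-1$. A feasible process satisfying the conclusions of Theorem~\ref{MP} is called an \emph{extremal}, and its cost an \emph{extremal value}.

{\bf Condition (i)} says that $\nu\mu=\mu^+-\mu^-$, where $\mu_i^\pm$ is a nonnegative measure carried by $\{t:x_i(t)=\pm1\}$ and $\mu=\sum_i(\mu_i^++\mu_i^-)$.

{\bf Conditions (ii) and (iii)} say that $q_{n+1}=-\gamma$ and that $\dot p=\gamma W_x$ in the first $n$ components.

{\bf Condition (iv)} says that $q=\gamma Ru$ a.e.\ in these components.

If $\gamma=0$, then $q=0$ a.e.\ and $p$ is constant. Since $\mu$ vanishes near $0$ and $T$, this gives $p=0$ and $\mu=0$, which is excluded. So we may take $\gamma=1$, and we have proved the following.

\begin{Proposition}\label{EL}
Every extremal of $(P)$ is normal. A feasible trajectory $x$ is an extremal if and only if there are measures $\mu_i^\pm\ge0$, carried by $\{x_i=\pm1\}$, such that
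\begin{equation}\label{euler}
R\ddot x=W_x(t,x)+\mu^+-\mu^-
\end{equation}
in the sense of distributions.
\end{Proposition}

Integration by parts gives two consequences of \eqref{euler}. First, if $x+v$ is feasible, then
\begin{equation}\label{VI}
J'(x)v=\sum_i\int|v_i|\,d(\mu_i^++\mu_i^-)\ge0 .
\end{equation}
Second, let $x^\zeta$ be solutions of \eqref{euler} on $[t_1,t_2]$ that obey the state constraints and are $C^1$ and piecewise smooth in $(t,\zeta)$. Then
\begin{equation}\label{var}
\frac d{d\zeta}\int_{t_1}^{t_2}\Big[\tfrac12|\dot x^\zeta|_R^2+W(t,x^\zeta)\Big]dt
=\la R\dot x^\zeta,\partial_\zeta x^\zeta\ra\Big|_{t_1}^{t_2}.
\end{equation}
The measures do not contribute, because $\zeta\mapsto x_i^\zeta(t)$ has an extremum at every contact.

\subsection{Two Routes with a Common Continuation}

In this subsection and the next two, $n=3$ and
\begin{equation}\label{R}
R=\frac13\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{pmatrix}.
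\end{equation}
The eigenvalues of $R$ are $\frac13,\frac43,\frac43$. Let $S$ be the matrix that exchanges the first and third coordinates; it commutes with $R$. We begin with the auxiliary system
\begin{equation}\label{aux}
y\ge0,\qquad m:=f(t)-R\ddot y\ge0,\qquad \la m,y\ra=0 .
\end{equation}
This is the analogue of \eqref{euler} for the constraint $y\ge0$ and the functional
\[
\mathcal A(y)=\int\Big[\tfrac12|\dot y|_R^2+\la f,y\ra\Big]dt .
\]

Solutions will be produced as follows. Let $F$ be smooth on a compact interval $I$, and let $f=\ddot F$. For each $i$ choose an affine function $\ell_i$ and an interval $G_i$, open in $I$ and possibly empty. Put $Z_i=F_i+\ell_i$, and call $i$ \emph{free} at $t$ if $t\in G_i$. Define $y(t)$ by $(Ry)_i=Z_i$ for the free indices and $y_i=0$ for the others. There will always be one or two free indices, so
\begin{equation}\label{recipe}
y_i=Z_i\ \mbox{ if only $i$ is free},\qquad y_i=\tfrac98\big(Z_i+\tfrac13Z_j\big)\ \mbox{ if $i$ and $j$ are free}.
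\end{equation}
An endpoint $\tau$ of $G_i$ interior to $I$ is a \emph{junction}. The junctions will be distinct, and exactly one other index $j$ will be free near each of them. We call $y$ \emph{strict} if
\begin{itemize}
\item[(S1)] near each junction $\tau$, the function $Z_i+\frac13Z_j$ is a positive multiple of $(t-\tau)^2$;
\item[(S2)] $y_i>0$ on $G_i$, and $m_i$ has a positive lower bound outside $G_i$.
\end{itemize}
Near a junction we have $y_j=Z_j+\frac13y_i$, so (S1) makes $y$ continuously differentiable. Since $m_i=0$ on $G_i$, a strict $y$ solves \eqref{aux}.

Condition (S2) survives small changes of $F$ in $C^2$, of the $\ell_i$, and of the junctions, provided that (S1) is kept. Indeed, near a junction $Z_i+\frac13Z_j$ remains strictly convex with a double zero, and all the other inequalities are strict on compact intervals.

\begin{Lemma}\label{convex}
Let two smooth functions with positive second derivatives be given near $t_1$ and near $t_2>t_1$. Suppose that their tangent lines $l_1,l_2$ at these points cross at some $c\in(t_1,t_2)$, and that $l_2$ has the larger slope. Then there is a smooth function on $[t_1,t_2]$ with positive second derivative that agrees with the given functions near the ends and is as uniformly close to $\max\{l_1,l_2\}$ as desired.
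\end{Lemma}

\begin{proof}
The second derivative must be positive, be prescribed near the ends, and have mass $\dot l_2-\dot l_1$ and barycenter $c$. Take a positive smooth function of very small mass with the prescribed values near the ends. Add a narrow bump, whose mass and center are determined by the two remaining conditions. Its center is close to $c$, which gives the approximation.
\end{proof}

The next proposition is the main step. Put
\[
A_z(t)=\tfrac12z^2-zt,\qquad \mathcal Z=\big[-\tfrac32,\tfrac32\big],\qquad
\varphi_0(\zeta)=1-\eps\zeta,\qquad \varphi_1(\zeta)=-1+9\eps\zeta .
\]
For $0<\eps<\frac1{27}$ the contractions $\varphi_0,\varphi_1$ map $\mathcal Z$ onto disjoint subintervals of $\mathcal Z$.

\begin{Proposition}\label{cell}
There are numbers $a<-2$, $L>0$, $\eps\in(0,\frac1{27})$, $\theta\in(0,1)$, a smooth real function $B$ near $a$, and a smooth function $f$ near $[a,\infty)$ with $f(t+L)=\theta Sf(t)$, for which the following holds. For $r\in\{0,1\}$ and $\zeta\in\mathcal Z$, system \eqref{aux} has a solution $y^{r,\zeta}$ on $[a,a+L]$, of class $C^1$ and piecewise smooth in $(t,\zeta)$, and:
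\begin{itemize}
\item[\rm(a)] $y^{r,\zeta}(t)=(B+A_{\varphi_r(\zeta)})(t)\,e_1$ near $a$, and $y^{r,\zeta}(t)=\theta\,(B+A_\zeta)(t-L)\,e_3$ near $a+L$;
\item[\rm(b)] near $a$ one has $f_1=\ddot B$, $f_2+\frac13f_1>0$, $f_3+\frac13f_1>0$, and $B+A_z>0$ for all $z\in\mathcal Z$;
\item[\rm(c)] if $\Omega'(z)=(\dot B(a)-z)(z-a)$, then there are constants $K_0\ne K_1$ with
\[
\mathcal A(y^{r,\zeta})=K_r+\theta^2\Omega(\zeta)-\Omega(\varphi_r(\zeta)).
\]
\end{itemize}
\end{Proposition}

\begin{proof}
{\bf Step 1:} \emph{The routes.} For small $\eps\ge0$ and small $\eta\in\R$ consider the affine functions
\begin{align*}
\lambda_1&=A_{-1-9\eta}-A_{-1}=9\eta(1+t)+\tfrac{81}2\eta^2,\\
\lambda_2&=A_{1+\eta}-A_1=\eta(1-t)+\tfrac12\eta^2,\\
\lambda_3&=\eta\big(9\eps t-\tfrac13\big)+\tfrac92\eta^2 .
\end{align*}
Each combination in the following table has the form $\eta\,l_j(t)+k_j\eta^2$.
\[
\renewcommand{\arraystretch}{1.35}
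\begin{array}{c|c|c|c|c}
j&\mbox{combination}&l_j&k_j&\mbox{zero of $l_j$ for $\eps=0$}\\\hline
1&\lambda_2+\frac13\lambda_1&4+2t&14&-2\\
2&\lambda_1+\frac13\lambda_2&\frac13(28+26t)&\frac{122}3&-\frac{14}{13}\\
3&\lambda_3+\frac13\lambda_2&(9\eps-\frac13)t&\frac{14}3&0\\
4&\lambda_2+\frac13\lambda_3&\frac89-(1-3\eps)t&2&\frac89
\end{array}
\]
Put $P_j=l_j^2/(4k_j)$. These parabolas do not depend on $\eta$, and
\begin{equation}\label{square}
P_j+\eta l_j+k_j\eta^2=\frac{(l_j+2k_j\eta)^2}{4k_j}.
\end{equation}
Let $\tau_j$ be the zero of $l_j+2k_j\eta$, so that $\tau_1<\tau_2<\tau_3<\tau_4$. The two routes are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lllll}
r=1:&G_1=\{t<\tau_2\},&G_2=(\tau_1,\tau_4),&G_3=\{t>\tau_3\},&\ell_i=\lambda_i\ \ (i=1,2,3);\\
r=0:&G_1=\{t<\tau_4\},&G_2=\emptyset,&G_3=\{t>\tau_3\},&\ell_1=\lambda_2-2t,\ \ \ell_3=\lambda_3 .
\end{array}
\]
By \eqref{square}, both satisfy (S1) for all small $\eta$ as soon as
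\begin{gather}
F_2+\tfrac13F_1=P_1\ \mbox{ near }-2,\qquad F_1+\tfrac13F_2=P_2\ \mbox{ near }-\tfrac{14}{13},\label{F12}\\
F_3+\tfrac13F_2=P_3,\quad F_2+\tfrac13F_3=P_4,\quad F_1-2t=F_2\quad\mbox{near }[0,\infty).\label{F3}
\end{gather}
Let $\Pi^\eps$ be the polynomial vector determined by the three equations in \eqref{F3}.

\smallskip
{\bf Step 2:} \emph{The choice of $F$ for $\eps=\eta=0$.} Put $F=\Pi^0$ near $[0,\infty)$. In place of $F_1,F_2$ we use the unknowns $U=F_2+\frac13(F_1-2t)$ and $V=(F_1-2t)+\frac13F_2$. Thus
\begin{equation}\label{UV}
F_2=\tfrac98\big(U-\tfrac13V\big),\qquad F_1-2t=\tfrac98\big(V-\tfrac13U\big).
\end{equation}
To satisfy \eqref{F12}, set $U=P_1-\frac23t$ near $(-\infty,-2]$ and $V=P_2-2t$ near $(-\infty,-\frac{14}{13}]$. Near $0$ we have $U=V=\frac32P_4-\frac12P_3$. This function has second derivative $\frac38-\frac1{168}>0$, and its tangent line at $0$ is $l=\frac4{27}-\frac13t$.

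The tangent of $U$ at $-2$ is $-\frac23t$, and it meets $l$ at $-\frac49$. The tangent of $V$ at $-\frac{14}{13}$ is $-2t$, and it meets $l$ at $-\frac4{45}$. So Lemma~\ref{convex} applies to both functions. Put
\[
\widehat U=\max\{-\tfrac23t,\,l\},\qquad \widehat V=\max\{-2t,\,l\};\qquad\mbox{then }\ 0<\widehat U\le\widehat V\ \mbox{ on }[-2,0].
\]
First complete $U$ so that $\ddot U>0$ and $U<2\widehat U$ on $[-2,0]$. Strict convexity gives $U>-\frac23t$ and $U\ge l>0$ on $(-2,0]$. Hence $\widehat V<3U$ on $[-\frac{14}{13},0]$. Now complete $V$ so that $\ddot V>0$ and $V<3U$ on this interval. By convexity, $V\ge\widehat V>\frac12U$ on $[-2,0]$. Therefore \eqref{UV} gives
\begin{equation}\label{pos}
F_2>0\ \mbox{ on }\big[-\tfrac{14}{13},0\big],\qquad F_1-2t>0\ \mbox{ on }[-2,0].
\end{equation}
For route $1$, formula \eqref{recipe} yields
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l}
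t<-2&y_1=F_1&m_2=\ddot U\\
-2<t<-\frac{14}{13}&y_1=\frac98P_2,\quad y_2=\frac98(U+\frac23t)&\\
-\frac{14}{13}<t<0&y_2=F_2&m_1=\ddot V\\
0<t<\frac89&y_2=\frac98P_4,\quad y_3=\frac98P_3&m_1=\frac32\ddot P_4\\
\frac89<t&y_3=F_3&m_1=m_2=\ddot P_4 .
\end{array}
\]
For route $0$ we have $y_1=F_1-2t$ and $m_2=\ddot U$ when $t<0$. Near $[0,\infty)$, route $0$ is route $1$ with the indices $1$ and $2$ exchanged.

On both routes $m_3=\ddot F_3+\frac13(\ddot y_1+\ddot y_2)$ for $t<0$, and this equals $\ddot P_3>0$ just before $0$. Continue $F_3$ to the left with $\ddot F_3$ so large that $m_3$ has a positive lower bound on both routes.

Finally, $F_1(-2)=\frac{27}{61}$ and $F_3(\frac89)>0$. Take $I=[a,a']$ with $a<-2$ and $a'>\frac89$ close to these two points. By the table and \eqref{pos}, both routes are strict on $I$. Put $B=F_1-A_{-1}$ near $a$. For $z\in\mathcal Z$,
\[
(B+A_z)(-2)=\tfrac{27}{61}+\tfrac12(z+1)(z+3)\ge\tfrac{27}{61}-\tfrac38>0 .
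\]
So (b) holds if $a$ is close enough to $-2$.

\smallskip
{\bf Step 3:} \emph{Small $\eps>0$.} Replace $F$ by $F+\chi(\Pi^\eps-\Pi^0)$, where $\chi$ is smooth, vanishes for $t\le-\frac12$, and equals $1$ for $t\ge-\frac14$. Then \eqref{F12} and \eqref{F3} hold on neighborhoods independent of $\eps$, and the change of $F$ is $O(\eps)$ in $C^2$. Put $\eta=-\eps\zeta$ with $\zeta\in\mathcal Z$. If $\eps$ is small, both routes remain strict for all $\zeta$. Denote them by $y^{r,\zeta}$.

Since $A_1-A_{-1}=-2t$, on route $r$ we have $\ell_1=A_{\varphi_r(\zeta)}-A_{-1}$. This gives the first formula in (a). Moreover,
\[
\lambda_3(t)=\theta A_\zeta(t-L),\qquad\mbox{where}\quad\theta=9\eps^2,\quad L=\frac1{27\eps}.
\]
Fix $\eps$ so small that, in addition, $a+L>a'$ and $\tau_2<-1<-\frac12<\tau_3$ for all $\zeta$.

\smallskip
{\bf Step 4:} \emph{Continuation to $a+L$.} On $[a',a+L]$ put $y^{r,\zeta}=(F_3+\lambda_3)e_3$ and $f_3=\ddot F_3$, with $F_3,f_1,f_2$ still to be chosen. This solves \eqref{aux} if
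\[
F_3+\lambda_3>0\ \mbox{ for all }\zeta\in\mathcal Z,\qquad f_1+\tfrac13f_3>0,\qquad f_2+\tfrac13f_3>0 .
\]
These inequalities hold near $a'$. By (b), they hold near $a+L$ if we prescribe there $F_3(t)=\theta B(t-L)$ and $f(t)=\theta Sf(t-L)$. They are lower bounds, so a partition of unity extends first $F_3$ and then $f_1,f_2$ over the whole interval. This proves (a). The rule $f(t+L)=\theta Sf(t)$ now defines a smooth function near $[a,\infty)$.

\smallskip
{\bf Step 5:} \emph{The costs.} By \eqref{var} and (a), the derivative of $\mathcal A(y^{r,\zeta})$ in $\zeta$ is that of $\theta^2\Omega(\zeta)-\Omega(\varphi_r(\zeta))$. This gives the formula in (c) with some constants $K_0,K_1$.

If $K_0=K_1$, replace $F_2$ by $F_2+s\psi$, where $\psi\ne0$ is smooth with support in $(-1,-\frac12)$ and $s$ is small. Both routes stay strict. Route $0$ and its cost do not change, since $y_2=0$ on it. On route $1$ the coordinate $y_2$ becomes $y_2+s\psi$, and $K_1$ changes by
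\[
s\int\ddot F_2\,\psi\,dt-\tfrac12s^2\int\dot\psi^2dt .
\]
This is nonzero for suitable arbitrarily small $s$.
\end{proof}

\subsection{A Cantor Family of Extremals}

Let $\Sigma$ be the space of sequences $\sigma=(\sigma_0,\sigma_1,\dots)$ of zeros and ones, with the product topology. For each $\sigma$ there is a unique sequence $z_k=z_k(\sigma)$ in $\mathcal Z$ with $z_k=\varphi_{\sigma_k}(z_{k+1})$, and each $z_k$ is continuous in $\sigma$.

We pass to the cube $0\le y\le2\cdot\one$ and the integrand
\[
\mathcal L=\tfrac12|\dot y|_R^2-\tfrac12|y|_R^2+\la g(t),y\ra .
\]
By a \emph{solution} we now mean a function with values in the cube and with Lipschitz derivative such that
\begin{equation}\label{osc}
R(\ddot y+y)=g+m^+-m^-,
\end{equation}
where the functions $m_i^\pm\ge0$ are bounded, $m_i^-y_i=0$, and $m_i^+(2-y_i)=0$.

We shall need \emph{connecting arcs}. Take a smooth path in the cube that is constant near its ends, and smooth functions $m^\pm\ge0$ supported in the corresponding contact sets. Then define $g$ by \eqref{osc}. By cutting off given multipliers, we can join in this way any two constant solutions with smooth multipliers.

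\begin{Proposition}\label{block}
Let $t_*=\arctan a$. There are a smooth function $g$ on $[-2\pi,\pi]$ and solutions $y^\sigma$, $\sigma\in\Sigma$, with the following properties.
\begin{itemize}
\item[\rm(a)] On a fixed neighborhood of the two ends, $g=\one$ and $y^\sigma=0$.
\item[\rm(b)] The map $\sigma\mapsto y^\sigma$ is continuous in the uniform norm, and $y_1^\sigma(t_*)$ is a strictly increasing function of $z_0(\sigma)$.
\item[\rm(c)] There is a partition of $[-2\pi,\pi]$ with steps shorter than $\pi$, containing $t_*$, with the following property. On a fixed neighborhood of each of its points, each coordinate of $y^\sigma$, except the first coordinate at $t_*$, lies on a bound and has a multiplier bounded below by a positive constant independent of $\sigma$.
\item[\rm(d)] There are constants $C_0$ and $\Delta\ne0$ such that the integral of $\mathcal L$ along $y^\sigma$ is
\[
C_0+\Delta\sum_{k\ge0}\sigma_k\theta^{2k}.
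\]
\end{itemize}
\end{Proposition}

\begin{proof}
{\bf Step 1:} \emph{Iteration.} Define $Y=Y^\sigma$ on $[a,\infty)$ by
\[
Y(s+kL)=\theta^kS^ky^{\sigma_k,z_{k+1}}(s)\qquad(a\le s\le a+L,\ k\ge0).
\]
By Proposition~\ref{cell}(a) the pieces fit together, and $Y$ solves \eqref{aux}. The functions $Y,Y',Y''$ and all derivatives of $f$ decay exponentially, uniformly in $\sigma$. The costs in Proposition~\ref{cell}(c) telescope:
\begin{equation}\label{tele}
\mathcal A(Y)=\sum_{k\ge0}K_{\sigma_k}\theta^{2k}-\Omega(z_0).
\end{equation}

{\bf Step 2:} \emph{The interval $[t_*,\pi]$.} We use the classical transformation of free motion into harmonic motion \cite{Niederer}. For a small $\kappa>0$ and $t_*\le t<\frac\pi2$, put
\[
y(t)=\kappa\cos t\;Y(\tan t),\qquad g(t)=\kappa\cos^{-3}t\;f(\tan t).
\]
Then $\ddot y+y=\kappa\cos^{-3}t\;Y''(\tan t)$. So $y$ is a solution with $m^+=0$, and it stays below the upper bounds if $\kappa$ is small. As $t\to\frac\pi2$, the functions $y,\dot y,\ddot y$ and all derivatives of $g$ tend to zero. Put $y=0$ on $[\frac\pi2,\pi]$. Extend $g$ smoothly, with positive components on $(\frac\pi2,\pi]$ and with $g=\one$ near $\pi$. Then $y$ is a solution on $[t_*,\pi]$.

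\smallskip
{\bf Step 3:} \emph{The interval $[-2\pi,t_*]$.} Here the trajectory depends only on $z=z_0$, and we define it for all $z\in\mathcal Z$. The function $\widetilde A_z=\frac12z^2\cos t-z\sin t$ solves $\ddot v+v=0$. Put $w_\pm=-\pi\pm\arctan2$ and $t_z=\arctan z-\pi\in(w_-,w_+)$. Define
\[
\widetilde B=2+\frac{\kappa\sin^2t}{2\cos t}\ \mbox{ near }[w_-,w_+],\qquad
\widetilde B=\kappa\cos t\;B(\tan t)\ \mbox{ near }t_* .
\]
Near $[w_-,w_+]$ we have $\cos t<0$ and
\begin{equation}\label{launch}
\widetilde B+\kappa\widetilde A_z=2+\tfrac12\kappa\cos t\,(z-\tan t)^2 .
\end{equation}
For small $\kappa$, the inequalities $0<\widetilde B+\kappa\widetilde A_z<2$ hold on $(t_z,w_+]$ and near $t_*$. They also hold everywhere with the constant $1$ in place of $\widetilde B$. A partition of unity therefore extends $\widetilde B$ so that they hold on $(t_z,t_*]$ for all $z$.

Near $[w_-,t_*]$ put $g_1=\ddot{\widetilde B}+\widetilde B$, $y_2=y_3=0$, and
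\[
y_1=2\ \mbox{ for }t\le t_z,\qquad y_1=\widetilde B+\kappa\widetilde A_z\ \mbox{ for }t\ge t_z .
\]
This agrees with Step 2 near $t_*$, and $y$ is $C^1$ at $t_z$ by \eqref{launch}. The first equation in \eqref{osc} holds with $m_1^+=2-g_1=-\kappa\cos^{-3}t>0$ before $t_z$, and with no multiplier after $t_z$. Continue $g_2,g_3$ to the left of $t_*$, making them so large that $m_i^-=g_i+\frac13(\ddot y_1+y_1)$, $i=2,3$, has a positive lower bound. Proposition~\ref{cell}(b) allows this.

Near $w_-$ all the trajectories equal $2e_1$. On $[-2\pi,w_-]$ use a connecting arc from the solution $y=0$, $m^-=\one$.

This proves (a). The continuity in (b) follows from that of each $z_k$ and from the uniform decay of $Y$. Also, $\partial_zy_1(t_*)=\kappa\cos t_*\,(z-a)>0$. For (c), take the points $-2\pi$, $w_-$, $t_*$, a point slightly beyond $\frac\pi2$, and $\pi$. Here $t_*-w_-<\pi$ because $a<-2$.

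\smallskip
{\bf Step 4:} \emph{The cost.} On $[t_*,\frac\pi2)$, with $Y$ and $Y'$ evaluated at $\tan t$,
\[
|\dot y|_R^2-|y|_R^2=\kappa^2\Big[\cos^{-2}t\,|Y'|_R^2-\frac d{dt}\big(\sin t\cos t\,|Y|_R^2\big)\Big].
\]
Put $\Theta(z)=\Omega(z)-\frac12\sin t_*\cos t_*\,\big(B(a)+A_z(a)\big)^2$. By \eqref{tele},
\[
\int_{t_*}^\pi\mathcal L\,dt=\kappa^2\sum_{k\ge0}K_{\sigma_k}\theta^{2k}-\kappa^2\Theta(z_0).
\]
By \eqref{var}, the integral of $\mathcal L$ over $[-2\pi,t_*]$, as a function of $z\in\mathcal Z$, has derivative $\dot y_1(t_*)\,\partial_zy_1(t_*)=\kappa^2\Theta'(z)$. So the terms depending on $z_0$ cancel, and (d) holds with $\Delta=\kappa^2(K_1-K_0)$.
\end{proof}

Fix an integer $N\ge\theta^{-2}$ and put $T=3\pi N+2$. Fill $[1,T-1]$ with $N$ consecutive translates of the data of Proposition~\ref{block}, which we call \emph{blocks}. On $[0,1]$ and $[T-1,T]$ use connecting arcs between $y=\one$ and the solution $y=0$, $m^-=\one$. This defines a smooth $g$ on $[0,T]$. Put
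\begin{equation}\label{W}
x=y-\one,\qquad b=g-R\one,\qquad W(t,x)=-\tfrac12|x|_R^2+\la b(t),x\ra .
\end{equation}
Then $J(x)$ differs from $\int_0^T\mathcal L\,dt$ by a constant. We keep the variable $y$ and write $J(y)$ for the cost.

Choosing a sequence $\sigma^j\in\Sigma$ in the $j$th block, $j=1,\dots,N$, gives an extremal of $(P)$ by Proposition~\ref{EL}. Let $\mathcal Y$ be the family of these extremals. Their costs are
\begin{equation}\label{costs}
\mbox{const}+\Delta\sum_{k\ge0}\big(\sigma_k^1+\dots+\sigma_k^N\big)\theta^{2k}.
\end{equation}

\subsection{Local Minimizers}

\begin{Proposition}\label{local}
Every $\bar y\in\mathcal Y$ is a uniform limit of strong local minimizers whose costs tend to $J(\bar y)$.
\end{Proposition}

\begin{proof}
{\bf Step 1:} \emph{A growth estimate.} Let $o_j(y)$ be the value of $y_1$ at the translate of $t_*$ in the $j$th block, and let $o=(o_1,\dots,o_N)$. Let $E_i$ be the union, over all blocks, of the neighborhoods in Proposition~\ref{block}(c) that concern the $i$th coordinate. For $v\in H_0^1$ put
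\[
\mathcal Q(v)=\tfrac12\int_0^T\big(|\dot v|_R^2-|v|_R^2\big)dt,\qquad
\mathcal N(v)=|o(v)|^2+\sum_i\int_{E_i}v_i^2\,dt .
\]
If $\mathcal N(v)=0$, then $v$ vanishes on a partition of $[0,T]$ with steps shorter than $\pi$. By Wirtinger's inequality, $\mathcal Q(v)>0$ unless $v=0$.

It follows that $\mathcal Q+M\mathcal N\ge c\|\cdot\|_\infty^2$ for some $M,c>0$. Otherwise there would be $v_k$ with $\|v_k\|_\infty=1$ and $\mathcal Q(v_k)+k\mathcal N(v_k)<1/k$. They are bounded in $H^1_0$, and a weak limit point $v$ has $\|v\|_\infty=1$, $\mathcal N(v)=0$, and $\mathcal Q(v)\le0$, which is impossible.

Let $\hat y\in\mathcal Y$ and let $y=\hat y+v$ be feasible. By \eqref{VI} and Proposition~\ref{block}(c),
\[
J(y)-J(\hat y)\ge\mathcal Q(v)+c'\sum_i\int_{E_i}|v_i|\,dt,
\]
with $c'>0$ independent of $\hat y$. With $\rho=c'/(2M)$ we obtain
\begin{equation}\label{growth}
J(y)-J(\hat y)\ge c\|v\|_\infty^2-M|o(v)|^2\qquad\mbox{whenever }\|v\|_\infty\le2\rho .
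\end{equation}

{\bf Step 2:} \emph{An auxiliary minimization.} The map $\varphi_1$ is increasing, $\varphi_0$ is decreasing, and $\varphi_1(\mathcal Z)$ lies to the left of $\varphi_0(\mathcal Z)$. So, as $z_0(\sigma)$ increases, the first three digits of $\sigma$ run through
\[
111,\ 110,\ 100,\ 101,\ 001,\ 000,\ 010,\ 011 .
\]
Take the three words $001,000,010$ if $\Delta>0$, and $100,101,001$ if $\Delta<0$.

Fix a large $k$. In each block form three sequences, consisting of the first $k$ digits used by $\bar y$, one of the three words, and then zeros. By Proposition~\ref{block}(b),(d), the middle sequence costs strictly less than the two outer ones, and its value of $o_j$ lies strictly between theirs. Let $O_j$ be the closed interval between the outer values. Let $\hat y\in\mathcal Y$ use the middle sequence in every block. As $k\to\infty$, all the trajectories formed from these sequences tend uniformly to $\bar y$, the lengths of the $O_j$ tend to zero, and $J(\hat y)\to J(\bar y)$.

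By Subsection~\ref{exist}, there is a minimizer $y^*$ of $J$ among the feasible $y$ with
\begin{equation}\label{extra}
\|y-\hat y\|_\infty\le\rho,\qquad o_j(y)\in O_j\quad(1\le j\le N).
\end{equation}
Since $J(y^*)\le J(\hat y)$, estimate \eqref{growth} gives $\|y^*-\hat y\|_\infty\to0$ and $J(y^*)-J(\hat y)\to0$. So the first constraint in \eqref{extra} is inactive for large $k$. It remains to show that $o_j(y^*)$ is interior to $O_j$ for each $j$.

\smallskip
{\bf Step 3:} \emph{For large $k$, $y^*$ vanishes at the ends of the blocks.} This is the usual nondegeneracy argument for obstacle problems. Let $\tau$ be such an end. There is a fixed $d>0$ such that $g=\one$ and $\hat y=0$ on $[\tau-d,\tau+d]$. For smooth $\chi$ supported in this interval and small $|s|$, the trajectory $(1+s\chi)y^*$ is feasible and satisfies \eqref{extra}. The derivative of its cost at $s=0$ vanishes. For $w=|y^*|_R^2$ this means
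\[
\tfrac12\ddot w=|\dot y^*|_R^2-w+\la\one,y^*\ra .
\]
Since $y^*\ge0$, we have $\la\one,y^*\ra\ge\sqrt w$. As $w$ is small, $\ddot w\ge\sqrt w$.

Suppose that $w(\tau)>0$ and, reversing time if necessary, that $\dot w(\tau)\ge0$. The function $w_0=(t-\tau)^4/144$ satisfies $\ddot w_0=\sqrt{w_0}$. Hence $w-w_0$ is convex as long as it is positive, so it stays positive on $[\tau,\tau+d]$. Then $w(\tau+d)>d^4/144$, which is false for large $k$.

\smallskip
{\bf Step 4:} \emph{Conclusion.} Suppose that $o_j(y^*)$ is an endpoint of $O_j$. Let $y'\in\mathcal Y$ be obtained from $\hat y$ by using the corresponding outer sequence in the $j$th block. Let $y''$ equal $y^*$ on that block and $y'$ elsewhere. By Step 3, $y''$ is feasible. Moreover $o(y''-y')=0$ and, for large $k$, $\|y''-y'\|_\infty\le2\rho$. By \eqref{growth},
\[
J(y'')\ge J(y')>J(\hat y).
\]
Thus $y^*$ costs more than $\hat y$ on the $j$th block. Replacing $y^*$ by $\hat y$ there preserves \eqref{extra} and lowers the cost, a contradiction.
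\end{proof}

\subsection{The Set of Extremal Values}

We can now state the results. The first is the main one.

\begin{Theorem}\label{main}
Let $n=3$ and let $R$ be given by \eqref{R}. There are $T>0$, a function $b\in C^\infty([0,T],\R^3)$, and a compact interval $\mathcal I$ of positive length such that problem $(P)$ with the cost
\[
J(x)=\int_0^T\Big[\tfrac12\la Ru,u\ra-\tfrac12\la Rx,x\ra+\la b(t),x\ra\Big]dt
\]
has the following properties.
\begin{itemize}
\item[\rm(a)] Every number in $\mathcal I$ is the cost of a normal extremal with a Lipschitz control, whose measure multipliers have bounded densities.
\item[\rm(b)] Every open subinterval of $\mathcal I$ contains the cost of a strong local minimizer.
\end{itemize}
\end{Theorem}

\begin{proof}
Take the data \eqref{W}. In \eqref{costs}, the coefficients of $\theta^{2k}$ are arbitrary elements of $\{0,\dots,N\}$. Let $D=N/(1-\theta^2)$. Since $\theta^2D\ge1$, the intervals $i+\theta^2[0,D]$, $0\le i\le N$, cover $[0,D]$. Iterating this covering shows that the series in \eqref{costs} takes every value in $[0,D]$. This proves (a), and (b) follows from Proposition~\ref{local}.
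\end{proof}

Density in (b) cannot be replaced by equality. A function on a separable metric space has only countably many local minimum values, because each of them is its minimum over a member of a countable base. Adding decoupled coordinates with the integrand $\frac12u_i^2$ gives (a) and (b) for a problem $(P)$ in every dimension $n\ge3$.

With one state variable, contact along a Cantor set is harmless.

\begin{Theorem}\label{scalar}
If $n=1$, then for every smooth $W$ the extremal values of $(P)$ form a set of Hausdorff dimension zero.
\end{Theorem}

\begin{proof}
We may assume that $R=1$ and that $W$ is smooth with compact support in $\R^2$. Let $|W_x|,|W_{xx}|\le C$. Every extremal is $C^1$. Indeed, at a contact with $-1$ the jump of $\dot x$ is nonpositive by \eqref{euler}, and nonnegative because $x$ has a minimum. The upper bound is symmetric. In particular, $\dot x=0$ at all contacts.

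Divide $[0,T]$ into finitely many closed intervals $I$ with $C|I|^2<1$. No extremal touches both bounds within one $I$. On $I$ and its subintervals, the cost is strictly convex when the end values are fixed.

\smallskip
{\bf Step 1:} \emph{All extremals follow one curve between nearby contacts.} Fix $I$ and consider the lower bound. Let $\xi$ minimize the cost on $I$ among the functions $\ge-1$ that equal $-1$ at both ends. Like an extremal, $\xi$ is $C^1$ in the interior of $I$. Put $Z=\{\xi=-1\}$.

Let $x$ be an extremal whose first and last contacts with $-1$ in $I$ are $\alpha\le\beta$. By convexity, $x$ minimizes the cost on $I$ among the functions $\ge-1$ with its end values. The costs of $\min\{x,\xi\}$ and $\max\{x,\xi\}$ have the same sum as those of $x$ and $\xi$. By uniqueness, $\xi\le x$. Hence $\alpha,\beta\in Z$, and uniqueness gives $x=\xi$ on $[\alpha,\beta]$. So the cost of $x$ on $[\alpha,\beta]$ is
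\begin{equation}\label{hug}
\int_\alpha^\beta W(t,-1)\,dt+D(\beta)-D(\alpha),
\end{equation}
where $D$ is a fixed primitive of $\frac12\dot\xi^2+W(t,\xi)-W(t,-1)$.

\smallskip
{\bf Step 2:} \emph{The set $D(Z)$ has upper box dimension zero.} Put $\omega(t)=W_x(t,-1)$. On a component $G$ of $I\setminus Z$, the function $v=\xi+1$ is positive, vanishes at the ends, and satisfies $\ddot v=\omega+c(t)v$ with $|c|\le C$. Hence
\[
\tfrac12\int_G\dot v^2\,dt\le\int_G(\dot v^2+cv^2)\,dt=-\int_G\omega v\,dt .
\]
By Wirtinger's inequality, the increment of $D$ across $G$ is therefore at most $C_1|G|\sup_G\omega^2$ in absolute value, with $C_1$ independent of $G$. The display also shows that $\omega<0$ somewhere in $G$. At an end of $G$ interior to $I$ we have $v=\dot v=0$, so $\omega\ge0$ there. Thus $\omega$ has a zero in $\overline G$, except possibly in the trivial case $\overline G=I$.

Fix an integer $k$, and let $\delta>0$ be small. Cut $I$ into $O(\delta^{-1/k})$ pieces, on each of which $\omega$ is within $\delta/3$ of a polynomial of degree less than $k$. Call $G$ \emph{large} if $\sup_G|\omega|>\delta$. If a large $G$ lies in one piece, the polynomial is nonconstant and takes one of the values $\pm\delta/2$ in $G$. Hence there are $O(\delta^{-1/k})$ large components.

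Since $\dot D=0$ a.e.\ on $Z$, the oscillation of $D|_Z$ on each interval left after removing the large components is $O(\delta^2)$. So $D(Z)$ is covered by $O(\delta^{-1/k})$ intervals of length $O(\delta^2)$. As $k$ is arbitrary, the claim follows. The upper bound is treated in the same way.

\smallskip
{\bf Step 3:} \emph{The rest of the cost is a critical value.} Remove all the segments $[\alpha,\beta]$ from $[0,T]$, merging those that touch. The extremal is left with a bounded number of arcs, which solve $\ddot x=W_x(t,x)$. Regard the Cauchy data of these solutions and the ends of the removed segments as independent variables. Let $\Psi$ be the sum of the costs of the arcs, of the integrals of $W(t,\pm1)$ over the removed segments, and of $\dot x(0)x(0)-\dot x(T)x(T)$, evaluated on the first and last arcs. This is a smooth function, and only finitely many such functions occur.

At the parameters of the extremal, $\nabla\Psi=0$. The derivatives with respect to the ends vanish because $x=\pm1$ and $\dot x=0$ there. A variation $\delta x$ of an arc produces only the boundary terms $\dot x\,\delta x$. These vanish at the contacts. At $0$ and $T$ they combine with the added term to give $\pm x\,\delta\dot x=0$.

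By \eqref{hug}, $J(x)$ is thus a critical value of $\Psi$ plus a bounded number of terms from the finitely many sets $\pm D(Z)$. Now apply (G1) and (G2).
\end{proof}

The last result comes from a routine finite-dimensional reduction. It shows that a finite list of candidates is nevertheless typical.

\begin{Theorem}\label{generic}
For every problem $(P)$ there is a finite-dimensional space $E\subset C^\infty([0,T],\R^n)$ such that, for almost every $e\in E$, the problem with $W(t,x)+\la e(t),x\ra$ in place of $W$ has finitely many extremals.
\end{Theorem}

\begin{proof}
Let $E$ be spanned by the functions $\sin(k\pi t/T)\,e_i$ with $1\le k\le k_0$ and $1\le i\le n$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $E$. Since $W_{xx}$ is bounded on $[0,T]\times[-1,1]^n$, we can choose $k_0$ and $\Lambda$ so that $\widetilde J=J+\frac\Lambda2\|\Pi\,\cdot\|_{L^2}^2$ is strongly convex in the $L^2$ norm on the feasible set. For $p\in E$, the feasible minimizer $X(p)$ of $\widetilde J-\la p,\cdot\ra_{L^2}$ is then a bounded Lipschitz function of $p$ with values in $L^2$.

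Let $x$ be an extremal of the perturbed problem. By \eqref{VI} and convexity, $x=X(p)$ for $p=\Lambda\Pi x-e$. Thus $p$ is a preimage of $e$ under the Lipschitz map $p\mapsto\Lambda\Pi X(p)-p$. The set of these preimages is bounded, so (G3) applies.
\end{proof}

\section{Conclusions}

For problem $(P)$, the maximum principle leaves finitely many candidates after almost every perturbation of a suitable finite-dimensional kind. With one state variable it always leaves a set of costs of dimension zero. With three state variables it can leave a whole interval of costs, even for a smooth linear-quadratic problem that satisfies the usual regularity assumptions. No sharper necessary condition for local optimality can reduce this to a nowhere dense set, because the costs of true local minimizers are dense in the interval.

The example uses a linear term that is smooth but not analytic, and a corner at which three constraints meet. We have not treated analytic data, two state variables, or a single smooth constraint in higher dimensions.

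\begin{thebibliography}{99}
\bibitem{BDDR} L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, \emph{Sard theorems for Lipschitz functions and applications in optimization}, Israel J. Math. 212 (2016), 757--790.
\bibitem{BN} A. Ben-Tal, A. Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res. 26 (2001), 193--205.
\bibitem{Falconer} K. Falconer, \emph{Fractal Geometry}, 2nd ed., Wiley, Chichester, 2003.
\bibitem{Federer} H. Federer, \emph{Geometric Measure Theory}, Springer, New York, 1969.
\bibitem{FNSS} S. Fu\v{c}\'{\i}k, J. Ne\v{c}as, J. Sou\v{c}ek, V. Sou\v{c}ek, \emph{Spectral Analysis of Nonlinear Operators}, Lecture Notes in Math. 346, Springer, Berlin, 1973.
\bibitem{HSV} R. F. Hartl, S. P. Sethi, R. G. Vickson, \emph{A survey of the maximum principles for optimal control problems with state constraints}, SIAM Rev. 37 (1995), 181--218.
\bibitem{HYY1} V. T. Huong, J.-C. Yao, N. D. Yen, \emph{Analyzing a maximum principle for finite horizon state constrained problems via parametric examples. Part 1: Problems with unilateral state constraints}, arXiv:1901.03794.
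\bibitem{HYY2} V. T. Huong, J.-C. Yao, N. D. Yen, \emph{Analyzing a maximum principle for finite horizon state constrained problems via parametric examples. Part 2: Problems with bilateral state constraints}, arXiv:1901.09718.
\bibitem{Kupka} I. Kupka, \emph{Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds}, Proc. Amer. Math. Soc. 16 (1965), 954--957.
\bibitem{LRT} A. Lerario, L. Rizzi, D. Tiberio, \emph{A sub-Riemannian endpoint map with no regular values}, arXiv:2609.05991.
\bibitem{LT} Z.-Q. Luo, P. Tseng, \emph{Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem}, SIAM J. Optim. 2 (1992), 43--54.
\bibitem{MY} J. Mairal, B. Yu, \emph{Complexity analysis of the Lasso regularization path}, Proc. 29th International Conference on Machine Learning, 2012.
\bibitem{Niederer} U. Niederer, \emph{The maximal kinematical invariance group of the harmonic oscillator}, Helv. Phys. Acta 46 (1973), 191--200.
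\bibitem{Vinter} R. Vinter, \emph{Optimal Control}, Birkh\"auser, Boston, 2000.
\bibitem{WZ} B. Wang, I. Zelenko, \emph{An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps}, arXiv:2610.24080.
\bibitem{Whitney} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935), 514--517.
\end{thebibliography}
\end{document}
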